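# SHPOS Can Be Inconsistent at Arbitrarily High Friction: A Lower Bound under Strong Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian Particle Optimization Sampling (SHPOS) adds the Stein variational force to underdamped Langevin dynamics. Its published $M^{-1/2}$ error bound for $M$ particles requires a small interaction weight, a restriction now known to be unnecessary for the first-order method SPOS. We show that it cannot be removed for SHPOS, even at the price of a slower rate. For every sufficiently large friction, we construct a strongly log-concave target on $\mathbb R^2$, arbitrarily close to an isotropic Gaussian, on which continuous-time SHPOS with exact gradients is inconsistent. This holds for every large RBF bandwidth and an open interval of large weights. The mean-field flow acquires two biased stationary laws, and particles started from exact samples develop a fixed bias within time $O(\log M)$. For every $M$ and every initialization, the long-run Wasserstein error of the empirical measure exceeds a positive constant independent of $M$.

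## 1 Introduction

Particle optimization samplers combine Stein Variational Gradient Descent (SVGD) [Liu and Wang, 2016] with a diffusion that preserves the target $p^*$. SPOS [Zhang *et al.*, 2020] uses overdamped Langevin dynamics, and SHPOS [Li *et al.*, 2021] uses underdamped dynamics. Lemma 1 of Li *et al.* asserts that the mean-field SHPOS flow converges to $p^*$, with no condition on the weight $\beta$ of the Stein force. Their quantitative bound is
$$\tilde{\mathcal O}\big(M^{-1/2}+e^{-\lambda k\eta}+\eta d^{1/2}\big)\tag{1}$$
after $k$ steps of size $\eta$. Its rate $\lambda$ is positive only for small $\beta$.

For the first-order method, the corresponding restriction was an artifact of the proof. Both parts of that flow dissipate the same relative entropy. Priser *et al.* [2024] used this to prove consistency for every weight. Banerjee and Kim [2026] obtained, for log-Sobolev targets, exponential convergence of the empirical measure up to an error polynomially small in $M$. One might expect the same of SHPOS once the friction is large relative to the curvature of the target.

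We show that this is false. Our contributions concern a nearly Gaussian planar target, large friction, large bandwidth and an interval of large weights:

- We prove that the target loses stability in a supercritical pitchfork bifurcation, which creates two biased stationary laws. This disproves the unrestricted convergence claim in Lemma 1 of Li *et al.*
- We prove that the continuous-time particle system leaves the target in time $O(\log M)$ and spends a vanishing fraction of its time near the phase-space equilibrium, whatever its initialization. The long-run error of its empirical measure is therefore $\Omega(1)$.

Known phase transitions for kinetic equations with gradient forces come from nonconvexity and are shared by the overdamped equation [Duong and Tugaut, 2016]. The cycles that Bou-Rabee [2026] uses against kinetic samplers come from discretization. Our example has a convex potential, occurs in continuous time, and disappears when inertia is removed.

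The proofs build on several earlier ideas. Instability is known to limit the time range of mean-field approximation [Han-Kwan and Nguyen, 2016; Chodron de Courcel *et al.*, 2023]. Delarue and Tse [2021] study noise-induced escape in the Kuramoto model. The Volterra approach to stability is developed by Cormier [2022], and Chan-Ashing and Cormier [2026] use it to confine particles near stable equilibria. Our bifurcation argument is a Lyapunov–Schmidt reduction, as in Crandall and Rabinowitz [1971].

## 2 Preliminaries

Let $p^*\propto e^{-U}$ on $\mathbb R^2$. SHPOS has a friction $\gamma$, an inverse mass $u$, a weight $\beta$ and a kernel $K(x,y)=e^{-|x-y|^2/h}$.

If $\nabla^2U\approx mI$, the substitution $(x,v,t)\mapsto(\sqrt m\,x,\,v/\sqrt u,\,\sqrt{um}\,t)$ gives $u=m=1$. It replaces $(\gamma,\beta,h)$ by $(\gamma/\sqrt{um},\,\beta/u,\,mh)$. We use these units throughout, and write $z=(x,v)$, $\pi=p^*\otimes N(0,I)$ and $\langle\lambda\rangle=1+|\lambda|$. Positive constants $c,C$ never depend on $M$.

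### 2.1 The Stein Force

Let $\mathcal H$ be the reproducing kernel Hilbert space of vector fields associated with $K$. It satisfies $\|\nabla^jg\|_\infty\le C_jh^{-j/2}\|g\|$. Define
$$\nabla^*g=g\cdot\nabla U-\nabla\!\cdot g,\qquad \xi(y)=-K(\cdot,y)\nabla U(y)+\nabla_yK(\cdot,y),\qquad \Phi(\mu)=\int\xi(x)\,d\mu .$$
Then $\langle g,\xi(y)\rangle=-\nabla^*g(y)$ and $\Phi(\pi)=0$. For our potentials, $\xi$ and its first two derivatives have norm at most $C(1+|y|)$.

The particle system, equation (11) of Li *et al.*, is
$$dx_i=v_i\,dt,\qquad dv_i=\big[-\gamma v_i-\nabla U(x_i)+\beta\,\Phi(\mu_t)(x_i)\big]dt+\sqrt{2\gamma}\,dB_i .\tag{2}$$
Here $\mu_t=\frac1M\sum_i\delta_{z_{i,t}}$, and $\mu_t^x$ denotes its position marginal. The drift is locally Lipschitz with linear growth, so (2) is well posed. The mean-field flow replaces $\mu_t$ by the law of the particle.

### 2.2 Forced Langevin Dynamics

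Each particle solves, with $f_t=\beta\Phi(\mu_t)$,
$$dx=v\,dt,\qquad dv=[-\gamma v-\nabla U(x)+f_t(x)]\,dt+\sqrt{2\gamma}\,dB.\tag{3}$$
Suppose that $\nabla^2U-I$ and $\nabla f_t$ are uniformly small, depending on $\gamma$, and that higher derivatives are bounded. The difference of two solutions with the same noise then obeys a small perturbation of $\ddot x+\gamma\dot x+x=0$. Its propagator is bounded by $Ce^{-c(t-s)}$. We call this property *contraction*.

A time-independent $f$ therefore has a unique invariant law $\pi_f$, with all moments finite. Derivatives of a path with respect to parameters of $U$ and $f$ solve stable linear equations with polynomially bounded forcing. Hence $\pi_f(A)$ is smooth in those parameters whenever $A$ has polynomially bounded derivatives. Put $N(f)=\Phi(\pi_f)$. If $f=\beta N(f)$, then $\pi_f$ is stationary for the mean-field flow.

Let $P_t=e^{t\mathcal L}$ be the semigroup for $f=0$. The linear response of an observable $A(x)$ to a force $g$ is
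$$r(t)=\mathbb E_\pi\Big[\nabla A(x_t)\cdot\frac{\partial x_t}{\partial v_0}g(x_0)\Big]=\pi\big((v\cdot g)P_tA\big),\qquad R_\lambda(g,A)=\int_0^\infty e^{-\lambda t}r(t)\,dt .$$
All derivatives of $r$ decay exponentially. Also $r(0)=0$, $r'(0)=p^*(g\cdot\nabla A)$ and $r''(0)=-\gamma r'(0)$. Integration by parts gives, on $\operatorname{Re}\lambda\ge-c$,
$$|R_\lambda(g,A)|\le C\langle\lambda\rangle^{-2},\qquad R_\lambda(g,A)=\frac{p^*(g\cdot\nabla A)}{\lambda(\lambda+\gamma)}+O(|\lambda|^{-4}).\tag{4}$$
The constants are bounded by a multiple of $\|g\|_{L^2(p^*)}$ times polynomially weighted sup norms of finitely many derivatives of $A$.

Define operators $G(t)$ on $\mathcal H$ through their Laplace transform, $\langle g',\hat G(\lambda)g\rangle=-R_\lambda(g,\nabla^*g')$. Then $\hat G(0)=N'(0)$.

## 3 Methodology

For large $h$ and $\beta\gg h$, the Stein force pins the mean and covariance of the particles. It leaves them free to circulate along the level ellipses of the target. We design $U$ so that circulation deforms the cloud, and the Stein force answers the deformation with more circulation.

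Identify $\mathbb R^2$ with $\mathbb C$, and set
$$H=\begin{pmatrix}1+\varepsilon&0\\0&1-\varepsilon\end{pmatrix},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Q=JH=J+\varepsilon X .$$
Write $q(x)=Qx$ and $y=H^{1/2}x$. Fix a radial $V_0\in C_c^\infty(\mathbb R^2)$, scaled so that
$$3\,\mathbb E_{x\sim N(0,I)}\big[(|x|^2-4)\,x\cdot\nabla V_0(x)\big]=1.\tag{5}$$
Let $V(x)=V_0(y)$, and let $\chi$ be a smooth compactly supported cutoff equal to $1$ near $0$. The potential is
$$U=U_0-\frac{\tau\,\chi(|y|/L)}{2\sqrt{1-\varepsilon^2}}\,(|y|^2-6)\operatorname{Re}(y^2),\qquad U_0=\tfrac12|y|^2+\varepsilon V.\tag{6}$$
The field $q$ is divergence free and rotates $y$ at speed $\sqrt{1-\varepsilon^2}$. Thus $q\cdot\nabla U_0=0$, and
$$\nabla^*q=\tau A_L,\qquad A_L=\chi(|y|/L)\,A,\qquad A=(|y|^2-6)\operatorname{Im}(y^2).\tag{7}$$

**Lemma 1.** *There is an absolute constant $\gamma_0\ge3$ with the following property. Let $\gamma\ge\gamma_0$, and choose $\varepsilon,1/L,\tau,1/h>0$ sufficiently small, in this order. Then there is $\beta_c>0$, of order $h$ for fixed $U$ and $\gamma$, such that:*

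1. *On $\operatorname{Re}\lambda\ge0$, the operator $I-\beta_c\hat G(\lambda)$ is invertible except at $0$, where its inverse has a simple pole with rank-one residue. For $\beta$ slightly above $\beta_c$, the only singular point of $I-\beta\hat G$ in this half-plane is a real number $\lambda(\beta)$. There the kernel and cokernel are one-dimensional. Moreover $\lambda(\beta_c)=0$ and $\lambda'(\beta_c)>0$.*
2. *The equation $f=\beta N(f)$ has a smooth curve of solutions $(f_\omega,\beta_\omega)$ with $f_0=0$, $\partial_\omega f_\omega|_{\omega=0}\ne0$, and*
$$\beta_\omega=\beta_c+c\,\omega^2+O(\omega^4),\qquad \nabla\!\cdot f_\omega(0)=-c'\omega^2+O(\omega^4),\qquad c,c'>0 .$$

## 4 Theoretical Analysis

We first describe the mean-field flow, then particles started near the target, and finally arbitrary initializations. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1.** *The friction satisfies $\gamma\ge\gamma_0$. The potential (6) and the bandwidth $h$ are chosen as in Lemma 1.*

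The potential is smooth and quadratic outside a compact set, and $\sup\|\nabla^2U-I\|$ can be made arbitrarily small. In the original units the condition is $\gamma\ge\gamma_0\sqrt{um}$. Every pair $(\gamma,u)$ is therefore covered by a suitable curvature $m$. This includes the usual choice $\gamma=2$, $u=1/L_F$, with $L_F$ an upper bound on the Hessian.

**Assumption 2.** *The weight satisfies $\beta_c<\beta<\beta_c+\varsigma_0$, where $\varsigma_0=\varsigma_0(\gamma,U,h)>0$ is sufficiently small.*

The example meets the smoothness, strong convexity and kernel assumptions of Li *et al.* We omit their bounded-gradient assumption, which no strongly convex potential on $\mathbb R^d$ satisfies. Our weights lie outside the range in which their rate $\lambda$ is positive.

### 4.2 Main Theorems

Bias will be measured by
$$\psi=\nabla^*\big(x\,e^{-|x|^2/h}\big).$$
This function is bounded and Lipschitz, and $p^*(\psi)=0$. Constants below depend on $\gamma,U,h,\beta$.

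**Theorem 1** (Spurious Stationary Laws)**.** *Under Assumptions 1 and 2, the mean-field flow has two distinct stationary laws $\pi_\pm$ with $\pi_\pm(\psi)>0$. In particular, their position marginals differ from $p^*$.*

The next theorem shows that an accurate initialization does not avoid the bias.

**Theorem 2** (Escape from the Target)**.** *Under Assumptions 1 and 2, there are $\alpha,c,C>0$ such that, uniformly over initial configurations of (2) with $W_2(\mu_0,\pi)\le\alpha$,*
$$\mathbb P\Big(\frac1M\sum_{i=1}^M\psi(x_{i,t})\ge c\ \text{ for all }t\in\big[C\log M,\ M/\log M\big]\Big)\longrightarrow1\qquad(M\to\infty).$$

Start the particles from independent samples of $\pi$. By exchangeability, for large $M$ the law of one particle's position stays a constant distance from $p^*$ throughout this window, in $W_1$ and hence in $W_2$.

For fixed $M$, the full-gradient SHPOS iterates form an Euler-type scheme that converges to (2) on bounded time intervals as $\eta\to0$. Take $k\eta\approx2C\log M$ and $\eta$ sufficiently small depending on $M$. The error then stays bounded below, while (1) tends to zero for any $\lambda>0$. So (1) does not extend to these weights.

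**Theorem 3** (The Overall Lower Bound)**.** *Under Assumptions 1 and 2, there are $\alpha,c,C>0$ such that, for every $M\ge2$ and every initial law of (2),*
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(W_2(\mu_t,\pi)\le\alpha\big)\,dt\le\frac{C\log^2M}{M},\tag{8}$$
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\min\{1,W_2(\mu^x_t,p^*)\}\,dt\ge c.\tag{9}$$

The truncation in (9) shows that the error is not caused by rare large excursions. The theorem does not assume that (2) has an invariant law. If it has one, the expected error of the empirical measure under that law is at least $c$.

On the same target, with the same kernel and weight, continuous-time SPOS started from exact samples has an empirical error that vanishes as $M\to\infty$, uniformly in time [Banerjee and Kim, 2026].

## 5 Conclusion

The guarantee for SHPOS cannot be extended to all interaction weights, whatever rate in $M$ is allowed. A condition number near one does not restore consistency. Neither does a lower bound on the friction that is independent of the interaction.

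Our constants are not explicit, and we do not locate the largest safe weight. The one-particle marginal is bounded away from the target on the window of Theorem 2, while the infinite-time bound concerns the empirical measure.

## References

[Banerjee and Kim, 2026] S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.

[Bou-Rabee, 2026] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

[Chan-Ashing and Cormier, 2026] S. Chan-Ashing and Q. Cormier. Metastable confinement of particle systems near linearly stable McKean–Vlasov equilibria. arXiv:2610.13655.

[Chodron de Courcel *et al.*, 2023] A. Chodron de Courcel, M. Rosenzweig, and S. Serfaty. The attractive log gas: stability, uniqueness, and propagation of chaos. arXiv:2311.14560.

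[Cormier, 2022] Q. Cormier. On the stability of the invariant probability measures of McKean–Vlasov equations. arXiv:2201.11612.

[Crandall and Rabinowitz, 1971] M. Crandall and P. Rabinowitz. Bifurcation from simple eigenvalues. *Journal of Functional Analysis*, 8:321–340.

[Delarue and Tse, 2021] F. Delarue and A. Tse. Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.

[Duong and Tugaut, 2016] M. H. Duong and J. Tugaut. Stationary solutions of the Vlasov–Fokker–Planck equation: existence, characterization and phase-transition. *Applied Mathematics Letters*, 52:38–45.

[Han-Kwan and Nguyen, 2016] D. Han-Kwan and T. Nguyen. Instabilities in the mean field limit. arXiv:1601.03266.

[Li *et al.*, 2021] Z. Li, C. Zhang, H. Qian, X. Du, and L. Peng. SHPOS: A theoretical guaranteed accelerated particle optimization sampling method. In *IJCAI*.

[Liu and Wang, 2016] Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. In *NeurIPS*.

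[Priser *et al.*, 2024] V. Priser, P. Bianchi, and A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. arXiv:2406.11929.

[Zhang *et al.*, 2020] J. Zhang, R. Zhang, L. Carin, and C. Chen. Stochastic particle-optimization sampling and the non-asymptotic convergence theory. In *AISTATS*.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 The Pinned Directions

Give constant fields the Euclidean inner product and linear fields the Frobenius one. On a space $\mathcal S$ of such fields, define a matrix $\mathsf R_{\mathcal S}(\lambda)$ by $\langle g',\mathsf R_{\mathcal S}g\rangle=R_\lambda(g,\nabla^*g')$.

**Lemma 2.** *Let $\mathcal S$ be the constant fields, or the linear fields orthogonal to $q$. Let $\varepsilon\ge0$ be small, and let $\tau\ge0$ be small depending on $L$. For $b\in[1,\infty]$ and $\operatorname{Re}\lambda\ge0$,*
$$\|(b^{-1}+\mathsf R_{\mathcal S}(\lambda))^{-1}\|\le C\langle\lambda\rangle^2\min\{\langle\lambda\rangle,\sqrt b\}.$$

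*Proof.* At $\varepsilon=\tau=0$ the second space consists of the symmetric matrices. Let $\dot{\mathsf c}=-\mathsf s$ and $\dot{\mathsf s}=\mathsf c-\gamma\mathsf s$, with $\mathsf c(0)=1$ and $\mathsf s(0)=0$. In the two cases, $\mathsf R_{\mathcal S}$ is the identity times the Laplace transform of $\mathsf s$ or of $2\mathsf s\mathsf c$. These transforms are
$$\frac1{\lambda^2+\gamma\lambda+1}\qquad\text{and}\qquad\frac{2(\lambda+2\gamma)}{(\lambda+\gamma)(\lambda^2+2\gamma\lambda+4)} .$$
Neither vanishes in the closed right half-plane. They equal $-1/b$ only at roots of
$$\lambda^2+\gamma\lambda+1+b\qquad\text{and}\qquad\lambda^3+3\gamma\lambda^2+(2\gamma^2+4+2b)\lambda+4\gamma(1+b).$$
These roots have negative real parts by the Routh–Hurwitz criterion. Continuity and compactness in $(\lambda,1/b)$ prove the claim for bounded $\lambda$.

For large $\lambda$, put $w=\lambda(\lambda+\gamma)$. By (4),
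$$w(b^{-1}+\mathsf R_{\mathcal S})=w/b+\mathsf P+O(|\lambda|^{-2}),$$
where $\mathsf P$ is the Gram matrix $p^*(\nabla^*g\,\nabla^*g')$. It is symmetric and uniformly positive definite. Either $\operatorname{Re}w\ge0$ or $|\operatorname{Im}w|\ge c|w|/|\lambda|$. So the normal matrix $w/b+\mathsf P$ has smallest singular value at least $c/|\lambda|$. This improves to $c$ when $|\lambda|\ge C\sqrt b$. The error term is negligible in both cases. ∎

### A.2 The Response to Circulation

In this subsection the potential is $U_0$ and $\mathcal S=q^\perp$.

By Lemma 2 and the implicit function theorem, for small $\omega$ there is a unique small $f^\circ_\omega\in\omega q+\mathcal S$ with $\pi_{f^\circ_\omega}(\nabla^*g)=0$ for all $g\in\mathcal S$. It is smooth in $(\omega,\varepsilon)$. Similarly, there is a unique $q_\lambda\in q+\mathcal S$, with complex coefficients, such that $R_\lambda(q_\lambda,\nabla^*g)=0$ for all $g\in\mathcal S$. Put
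$$\Theta(\omega)=\pi_{f^\circ_\omega}(A),\qquad Z(\lambda)=R_\lambda(q_\lambda,A).$$

**Lemma 3.** *Let $\gamma\ge\gamma_0$ and $\varepsilon\to0$.*

1. *With all derivatives near $\omega=0$, we have $f^\circ_\omega\to\omega Jx-(\omega/\gamma)^2x$ and $\varepsilon^{-2}\Theta\to\Theta_0$. Moreover $\Theta_0'(0)=-1/(4\gamma^2)$ and $\Theta_0'''(0)>0$.*
2. *Uniformly on $\operatorname{Re}\lambda\ge0$ and near $0$, we have $\varepsilon^{-2}Z\to Z_0$. The function $-4\gamma^2Z_0$ is the Laplace transform of an exponentially decaying probability density on $(0,\infty)$.*

*Proof.* **A Gaussian computation.** Take $\varepsilon=0$ and the force $\gamma\Omega Jx-\Omega^2x$. The invariant law has $x$ and $v-i\Omega x$ independent and standard Gaussian. Let $\mathsf s,\mathsf c$ solve
$$\ddot x+\gamma\dot x+(1+\Omega^2-i\gamma\Omega)x=0$$
with initial data $(0,1)$ and $(1,i\Omega)$ respectively. Then $\partial x_t/\partial v_0$ is multiplication by $\mathsf s(t)$. Also $x_t-\mathsf c(t)x_0$ is a circular Gaussian independent of $x_0$.

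Since $A=\operatorname{Im}(x^3\bar x-6x^2)$, we have $dA=\operatorname{Im}[3x(|x|^2-4)\,dx+x^3\,d\bar x]$. Conditioning on $x_0$ multiplies these two Hermite polynomials by $\mathsf c^2\bar{\mathsf c}$ and $\mathsf c^3$. The response of $A$ at lag $t$ to an additional force $F$ is therefore
$$\operatorname{Im}\,\mathbb E\big[3\,\mathsf s\,\mathsf c^2\bar{\mathsf c}\;x(|x|^2-4)F(x)+\bar{\mathsf s}\,\mathsf c^3x^3\,\overline{F(x)}\big].\tag{10}$$
This vanishes for linear $F$. For $F=\theta\,\overline{\nabla V_0}$ it equals $\operatorname{Im}(\theta\,\mathsf s\,\mathsf c^2\bar{\mathsf c})$, by (5) and rotation invariance.

**Part 1.** For small $\Omega$, let $\Sigma$ solve $2\gamma(\Sigma-I)+\Omega(Q\Sigma+\Sigma Q^T)=0$. Consider the force
$$f^\sharp=\gamma\Omega Qx+\Omega^2Q^2x-(\Sigma-I)\nabla U_0 .$$
With $w=v-\Omega Qx$, equation (3) becomes
$$dx=(w+\Omega q)\,dt,\qquad dw=-(\gamma w+\Omega Qw+\Sigma\nabla U_0)\,dt+\sqrt{2\gamma}\,dB .$$
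The law $p^*\otimes N(0,\Sigma)$ is preserved by each of three parts of this dynamics: the field $(w,-\Sigma\nabla U_0)$, the field $(\Omega q,0)$, and the remaining Ornstein–Uhlenbeck part. So $\pi_{f^\sharp}$ has position marginal exactly $p^*$, under which $A$ has mean zero.

Expanding the equation for $\Sigma$ gives $\Sigma=I+\varepsilon\Sigma_1+O(\varepsilon^2)$, where
$$\Sigma_1x=\theta\bar x,\qquad\theta=-\frac{i\Omega}{\gamma+i\Omega}.$$
The field $f^\sharp+\varepsilon(\Sigma-I)\nabla V$ is linear, and its $q$-coordinate is $\omega=\gamma\Omega+O(\varepsilon)$. It satisfies the constraints defining $f_\omega^\circ$ up to $O(\varepsilon^2)$. Hence
$$f^\circ_\omega=f^\sharp+\varepsilon^2\big(\theta\,\overline{\nabla V_0}+\text{a linear field}\big)+O(\varepsilon^3).$$
By (10) and joint smoothness, the stated limits hold with
$$\Theta_0(\omega)=\operatorname{Im}\Big(\theta\int_0^\infty\mathsf s\,\mathsf c^2\bar{\mathsf c}\,dt\Big),\qquad\Omega=\omega/\gamma .$$
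At $\Omega=0$ we have $\mathsf s=-\dot{\mathsf c}$, so the integral is $1/4$. This gives $\Theta_0'(0)$.

Now let $\gamma\to\infty$ with $\omega$ fixed. The characteristic roots satisfy $\gamma\mu_+\to-(1-i\omega)$ and $\mu_-/\gamma\to-1$, and
$$\mathsf s=\frac{e^{\mu_+t}-e^{\mu_-t}}{\mu_+-\mu_-},\qquad\mathsf c=\dot{\mathsf s}+(\gamma+i\Omega)\mathsf s .$$
Thus $\gamma\mathsf s(\gamma t)$ and $\mathsf c(\gamma t)$ both tend to $e^{-(1-i\omega)t}$ for $t>0$, under an exponential majorant. The convergence is uniform for complex $|\omega|\le1/2$, where we read $\bar{\mathsf c}$ as $\mathsf c$ at $-\omega$. The holomorphic function $\gamma^2\theta\int\mathsf s\mathsf c^2\bar{\mathsf c}$ therefore tends to $-i\omega/(4-2i\omega)$. So, with all derivatives at $0$,
$$\gamma^2\Theta_0(\omega)\longrightarrow-\frac{\omega}{4+\omega^2}=-\frac\omega4+\frac{\omega^3}{16}-\cdots .$$
Choose $\gamma_0\ge3$ so that $\Theta_0'''(0)>0$ for all $\gamma\ge\gamma_0$.

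**Part 2.** The adjoint of $\mathcal L$ in $L^2(\pi)$ is
$$\mathcal L^\dagger=-v\cdot\nabla_x+\nabla U_0\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).$$
Put $\sigma=2/((\lambda+\gamma)(\lambda+2\gamma))$. Using $q\cdot\nabla U_0=0$ and $v^TQv=2\varepsilon v_1v_2$, we find
$$(\lambda-\mathcal L^\dagger)\Big(v\cdot q-\frac{2\varepsilon\,v_1v_2}{\lambda+2\gamma}\Big)=(\lambda+\gamma)\,v\cdot(q+\varepsilon\sigma X\nabla U_0).$$
The function in parentheses on the left is orthogonal to all functions of $x$. So no position observable responds to $q+\varepsilon\sigma X\nabla U_0$. Equivalently,
$$R_\lambda(q+\varepsilon\sigma XHx,\,\cdot\,)=-\varepsilon^2\sigma R_\lambda(X\nabla V,\,\cdot\,).$$
Lemma 2 and (4) now give $q_\lambda=(1+O(\varepsilon))(q+\varepsilon\sigma XHx+g)$, with $g\in\mathcal S$ of size $O(\varepsilon^2)$ uniformly in $\lambda$. Apply (10) with $\Omega=0$ and $\theta=i$, using (4) for uniformity at infinity. The contribution of $g$ is $o(\varepsilon^2)$, and
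$$Z_0(\lambda)=-\sigma\int_0^\infty e^{-\lambda t}\,\mathsf s\,\mathsf c^3\,dt .$$
For $\gamma\ge2$ and $\Omega=0$, the function $4\mathsf s\mathsf c^3$ is a probability density. Also $\gamma^2\sigma$ is the transform of a convolution of two exponential densities. ∎

### A.3 Proof of Lemma 1

Since $U$ is even, $\hat G$ preserves both odd and even fields, and $N$ preserves odd fields. Write
$$b=\frac{2\beta}h=\frac{\kappa}{\tau\varepsilon^2},\qquad\text{with $\kappa$ near }\kappa_0=8\gamma^2 .$$

**Odd fields.** Use the inner product $\langle\cdot,\cdot\rangle_h=\frac2h\langle\cdot,\cdot\rangle$. The equation $f=\beta N(f)$ reads
$$\langle g',f\rangle_h+b\,\pi_f(\nabla^*g')=0\qquad\text{for all odd }g'\in\mathcal H.\tag{11}$$
The operator $I-\beta\hat G(\lambda)$ is obtained by replacing $\pi_f(\cdot)$ with $R_\lambda(f,\cdot)$.

Decompose $f=e^{-|x|^2/h}\,\nabla f(0)x+f_\perp$. This decomposition is orthogonal, and the first term has $\|\cdot\|_h$-norm $|\nabla f(0)|_F$. Write $\nabla f(0)x=\omega q+g$ with $g\in\mathcal S=q^\perp$.

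If $\|f\|_h\le1$, then $\|\nabla^jf\|_\infty\le C_jh^{(1-j)/2}$. By Taylor's formula and oddness, $f-\nabla f(0)x$ and all its derivatives are $O((1+|x|)^3/h)$. So as $h\to\infty$, system (11) converges to
$$f_\perp=0,\qquad b^{-1}\langle g',g\rangle+\pi_{\omega q+g}(\nabla^*g')=0\quad(g'\in\mathcal S),\qquad|Q|_F^2\,\omega+\kappa\varepsilon^{-2}\pi_{\omega q+g}(A_L)=0 .$$
The last equation uses (7). By contraction, the convergence is uniform on a small ball. Derivatives in $f$ of every order are bounded uniformly in $h$, so they converge as well. By (4), the $\lambda$-dependent linear systems converge in operator norm, uniformly in $\lambda$.

By Lemma 2, for large $h$ we can eliminate $(f_\perp,g)$ using the first two equations. The nonlinear problem reduces to a scalar equation $\Psi(\omega,\kappa)=0$. The linear problem reduces to a scalar Schur complement $D(\lambda,\kappa)$, with $D(0,\kappa)=\partial_\omega\Psi(0,\kappa)$. The reflection $x_2\mapsto-x_2$ preserves $U$ and reverses $q$. Hence $\Psi$ is odd in $\omega$, while $\nabla\!\cdot f(0)$ is even.

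Take the successive limits $h\to\infty$, $\tau\to0$, $L\to\infty$ and $\varepsilon\to0$. The second limit sends $b^{-1}$ to $0$, where the elimination remains regular by Lemma 2. Lemma 3 gives
$$\Psi\to2\omega+\kappa\Theta_0(\omega),\qquad\nabla\!\cdot f(0)\to-2\omega^2/\gamma^2,\qquad D\to2+\kappa Z_0(\lambda).$$
The first two limits hold with all derivatives at $\omega=0$. The third is uniform on $\operatorname{Re}\lambda\ge0$ and near $0$. To see the uniformity in the limits in $\tau$ and $L$, note that Lemma 2 and (4) give $|D-|Q|_F^2|\le C_\varepsilon/\langle\lambda\rangle$.

By Lemma 3, $2+\kappa_0Z_0$ vanishes in the closed half-plane only at $0$. It has positive derivative there and tends to $2$ at infinity. Apply the implicit function theorem and Rouché's theorem. For parameters chosen in the stated order, there is $\kappa_c$ near $\kappa_0$ such that $0$ is the only zero of $D(\cdot,\kappa_c)$ in the half-plane. At $(0,\kappa_c)$,
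$$\partial_\lambda D>0,\qquad\partial_\kappa D<0,\qquad\partial_\omega^3\Psi>0,\qquad\partial_\omega^2\,[\nabla\!\cdot f(0)]<0 .$$
This proves part 1 on odd fields. Solving $\Psi(\omega,\kappa)/\omega=0$ for $\kappa$ proves part 2.

**Even fields.** Use the orthogonal decomposition $f=e^{-|x|^2/h}f(0)+f_\perp$ in $\mathcal H$. For $\|f\|\le1$, the field $f-f(0)$ and its derivatives are $O((1+|x|)^2/h)$.

Recall that $\beta$ is of order $h$. By (4), the block of $I-\beta\hat G$ on $f_\perp$ is $I+O(1/h)$, and the off-diagonal blocks are $O(\langle\lambda\rangle^{-2})$. The Schur complement is therefore $I+\beta\mathsf R_{\mathcal S}+O(\langle\lambda\rangle^{-2})$, with $\mathcal S$ the constant fields. Lemma 2 gives
$$\|(I+\beta\mathsf R_{\mathcal S})^{-1}\|\le C\langle\lambda\rangle^2\beta^{-1/2}.$$
So for large $h$ there is no singular point on even fields. ∎

### A.4 Proof of Theorem 1

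For $\beta$ slightly above $\beta_c$, Lemma 1 gives two distinct solutions $f_{\pm\omega}$ with negative divergence at $0$. Put $\pi_\pm=\pi_{f_{\pm\omega}}$. By the reproducing property, for every $\mu$,
$$\nabla\!\cdot\Phi(\mu)(0)=\big\langle\tfrac2h\,xe^{-|x|^2/h},\Phi(\mu)\big\rangle=-\tfrac2h\,\mu(\psi).\tag{12}$$
Hence $\pi_\pm(\psi)>0$. The two laws differ because $\beta\Phi(\pi_\pm)=f_{\pm\omega}$. ∎

## Appendix B: Proof of Theorem 2

Fix $\gamma,U,h$. Call a force $t\mapsto f_t\in\mathcal H$ *admissible* if $\sup_t\|f_t\|\le r_0$, where $r_0$ is small enough for contraction. Let $z^f$ solve (3). The noise is additive, so $z^f$ is defined pathwise for all admissible $f$ at once.

Define the random operator
$$\mathcal G_{t,s}\,g=\nabla\xi(x^0_t)\,\frac{\partial x^0_t}{\partial v_s}\,g(x^0_s).$$
It has rank at most two and norm at most $C(1+|x_t^0|)e^{-c(t-s)}$. Its expectation under a start from $\pi$ is $G(t-s)$.

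Let $f,f'$ have norms at most $\bar m\le r_0$, and put $\Delta=f'-f$. For the same initial point and noise,
$$\Big\|\xi(x_t^{f'})-\xi(x_t^f)-\int^t\mathcal G_{t,s}\Delta_s\,ds\Big\|\le C\bar m\,(1+|x_t^0|)\int^te^{-c(t-s)}\|\Delta_s\|\,ds.\tag{13}$$
Indeed, both paths stay within $C\bar m$ of $z^0$. Their difference solves a linear equation forced by $\Delta_s(x^{f'}_s)$, whose coefficients are within $C\bar m$ of the Jacobian along $z^0$. Duhamel's formula and the bound on $\nabla^2\xi$ give (13).

The same comparison applies to different initial points. Combined with Cauchy–Schwarz, it shows that if $W_2(\mu_0,\pi)\le\alpha\le1$, then
$$\|\mathbb E_{\mu_0}\xi(x_t^f)-\mathbb E_\pi\xi(x_t^f)\|\le C\alpha,\qquad\|\mathbb E_{\mu_0}\mathcal G_{t,s}-G(t-s)\|\le C\alpha e^{-c(t-s)}.\tag{14}$$

Let $\mathcal N[f](t)=\mathbb E\,\xi(x^f_t)$ for the process started in the infinite past. Forces given on $t\ge0$ are extended by zero, which amounts to starting from $\pi$ at time $0$. For a force that is constant on all of $\mathbb R$, $\mathcal N[f]=N(f)$.

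### B.1 Approximate Solutions Are Trapped

**Lemma 4.** *Under Assumption 2 there is $c_*>0$ such that, for every small $\delta>0$, there are $\rho,T_*>0$ with the following property. Let $f$ be continuous and admissible on $[0,T]$, with $\|f_t-\beta\mathcal N[f](t)\|\le\rho$. Then $\|f_t\|\le r_0/2$ on $[0,T]$. If moreover $\|f_{t_0}\|\ge\delta$, then $\nabla\!\cdot f_t(0)\le-c_*$ on $[t_0+T_*,T]$.*

*Proof.* Put $\varsigma=\beta-\beta_c$. The implicit constants in this proof are independent of $\varsigma$. By Lemma 1,
$$(I-\beta_c\hat G(\lambda))^{-1}=\lambda^{-1}\,\mathsf e\,\langle\mathsf e^*,\cdot\rangle+\hat\Gamma(\lambda),\qquad\|\mathsf e\|=1.\tag{15}$$
The left side is $I+O(|\lambda|^{-2})$ at infinity. Shifting the inversion contour shows that $\Gamma$ is a point mass at $0$ plus an exponentially decaying density. So, with $Y=f-\beta_cG*f$,
$$f_t=a(t)\,\mathsf e+(\Gamma*Y)(t),\qquad a(t)=\int_0^t\langle\mathsf e^*,Y_s\rangle\,ds.\tag{16}$$
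Applying (15) to a null vector at $\lambda(\beta)$ and letting $\varsigma\to0$ gives
$$c_1:=\langle\mathsf e^*,\hat G(0)\mathsf e\rangle=\lambda'(\beta_c)>0 .$$

On the branch of Lemma 1, put $Y_\omega=(I-\beta_c\hat G(0))f_\omega=O(\omega^2)$. Expanding (15) at $\lambda=0$ shows that $\langle\mathsf e^*,Y_\omega\rangle=0$ and that $f_\omega-\hat\Gamma(0)Y_\omega$ is a multiple $a\mathsf e$. Reparametrize the branch by $a$, as $(f^a,Y^a,\beta^a)$. For some $c_2,c_3>0$,
$$f^a=a\mathsf e+\hat\Gamma(0)Y^a,\qquad\beta^a=\beta_c+c_2a^2+O(a^3),\qquad\nabla\!\cdot f^a(0)=-c_3a^2+O(a^3).$$

Define $a_*=\sqrt{\varsigma/c_2}$ and
$$\bar a(t)=\sup_{s\le t}|a(s)|,\quad\bar m(t)=\sup_{s\le t}(\|f_s\|+|a(s)|),\quad E(t)=\sup_{s\le t}\big(\|f_s-f^{a(s)}\|+|\dot a(s)|\big).$$
Take $\delta\le a_*$ and $\rho=\varsigma^{3/2}\delta$. We argue on the time interval where $\bar m\le5a_*$. It contains $t=0$, because $\bar m(0)\le\rho$.

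We have $\|f_{t-s}-f^{a(t)}\|\le C(1+s)E(t)$ for all $s\ge0$. Compare $f$ with the constant force $f^{a(t)}$, using the expectation of (13). This gives
$$Y_t-Y^{a(t)}=(\beta-\beta^{a(t)})\,N(f^{a(t)})+O\big((\varsigma+\bar m)E+\rho\big).\tag{17}$$
By (16), $\dot a=\langle\mathsf e^*,Y_t-Y^{a(t)}\rangle$ and
$$f_t-f^{a(t)}=\Gamma*(Y-Y^{a(\cdot)})(t)+O(\bar mE).$$
For small $\varsigma$ we can absorb the terms containing $E$. This yields $E\le C(\varsigma\bar m+\rho)$, and hence $\bar m\le2.1\,\bar a+C\rho$. Substituting in (17), we obtain
$$\dot a=c_1(\varsigma-c_2a^2)\,a+O\big(\varsigma^{3/2}(\bar a+\delta)\big).\tag{18}$$

At $|a|=2a_*$ the right side of (18) points inward. So $\bar a\le2a_*$, and $\bar m$ never reaches $5a_*$. The estimates therefore hold on all of $[0,T]$. This proves the first claim once $5a_*\le r_0/2$.

If $\|f_{t_0}\|\ge\delta$, then $|a|$ has reached $\delta/3$ by time $t_0$. From the first such time, (18) gives $\frac d{dt}|a|\ge c_1\varsigma|a|/2$ as long as $|a|=\bar a\le a_*/2$. So $|a|$ increases to $a_*/2$ within a time $T_*$ that depends only on $\varsigma$ and $\delta$. At $|a|=a_*/2$ the right side of (18) points outward, so $|a|\ge a_*/2$ afterwards. Then
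$$\nabla\!\cdot f_t(0)=-c_3a^2+O(\varsigma^{3/2})\le-c_3a_*^2/8 .\qquad∎$$

From now on $\beta$ is fixed. The initial configuration is deterministic, with $W_2(\mu_0,\pi)\le\alpha\le1$. We write $z_i^f$ for the solution of (3) with the initial point and noise of particle $i$.

### B.2 A Law of Large Numbers Uniform in the Force

**Lemma 5.** *For every $\rho>0$ and integer $n\ge0$, with probability at least $1-C_\rho/M$,*
$$\Big\|\frac1M\sum_i\xi(x^f_{i,t})-\mathcal N[f](t)\Big\|\le C\alpha+\rho$$
*for all $t\in[n,n+1]$ and all admissible $f$ on $[0,\infty)$.*

*Proof.* Fix $\ell\ge1$, and let $I=[(n-\ell)_+,n+1]$. The variables $S_i=1+\sup_{s\in I}|z^0_{i,s}|$ are independent, and $\frac1M\sum_i\mathbb ES_i^2\le C\ell$. Switching off $f$ before $I$ changes $z^f_{i,t}$ by at most $Ce^{-c\ell}$.

Fix $\ell',\vartheta>0$. On $I\times\{|x|\le\ell'+C\}$, the time primitives of admissible forces and their spatial gradients are uniformly Lipschitz. By Arzelà–Ascoli, the pairs $(f,t)$ split into finitely many classes within which the primitives, their gradients and the times differ by at most $\vartheta$. The number of classes is bounded independently of $n$ and $M$.

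If $P$ is the primitive of $f-f'$, then
$$(f_s-f'_s)(x_s)=\tfrac d{ds}\big[P_s(x_s)\big]-\nabla P_s(x_s)\,v_s .$$
We insert this in Duhamel's formula and integrate by parts. It follows that the oscillation of $\xi(x^f_{i,t})$ within a class is at most
$$O_i=CS_i\big(e^{-c\ell}+C_{\ell,\ell'}\vartheta+\mathbf 1_{S_i>\ell'}\big).$$
Choose $\ell$, then $\ell'$, then $\vartheta$, so that $\frac1M\sum_i\mathbb EO_i\le\rho/4$.

Apply Chebyshev's inequality with tolerance $\rho/4$ to $\frac1M\sum_iO_i$, and to the average of $\xi$ for one deterministic representative of each class. All these averages have variance at most $C_\rho/M$. So every average is within $\rho$ of its expectation, with the stated probability. Now use (14). ∎

### B.3 The Particles Escape

**Lemma 6.** *Let $\lambda_0=\lambda(\beta)$ and $T=4\lambda_0^{-1}\log M$. If $\delta$ and $\alpha$ are small enough, then*
$$\mathbb P\Big(\sup_{t\le T}\|\beta\Phi(\mu_t)\|\le\delta\Big)\to0,$$
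*uniformly over initial configurations with $W_2(\mu_0,\pi)\le\alpha$.*

*Proof.* Let $\mathsf e_0$ be a real unit vector orthogonal to the range of $I-\beta\hat G(\lambda_0)$. Fix an integer $n$. For $j=0,\dots,n-1$, run (2) with the extra force $jM^{-1}\mathsf e_0\mathbf 1_{[0,1]}(t)$, using the same noise in all copies. Let $\mathcal E_j$ be the event in the lemma for copy $j$.

By Girsanov's theorem, the path law of copy $j$ has relative entropy at most $j^2/(4\gamma M)$ with respect to that of copy $0$. Pinsker's inequality gives $\mathbb P(\mathcal E_j)=\mathbb P(\mathcal E_0)+o(1)$. We show that, outside an event of probability $o(1)$, no two of the $\mathcal E_j$ occur together. Then $\mathbb P(\mathcal E_0)\le1/n+o(1)$, and $n$ is arbitrary.

Using the independent unforced paths, put
$$\zeta_{t,s}=\Big\|\frac1M\sum_i(\mathcal G^i_{t,s}-\mathbb E\mathcal G^i_{t,s})\Big\|_{HS}+e^{-c(t-s)}\Big|\frac1M\sum_i\big(|x^0_{i,t}|-\mathbb E|x^0_{i,t}|\big)\Big| .$$
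Then $\mathbb E\zeta_{t,s}^2\le Ce^{-2c(t-s)}/M$. So $\iint_{0\le s\le t\le T}\zeta^2\le\delta^2$ with probability $1-o(1)$. Work on this event.

Suppose that $\mathcal E_j$ and $\mathcal E_{j'}$ both occur, with $j<j'$. Let $\Delta$ be the difference of the two total forces on $[0,T]$, extended by zero. Put $w=(j'-j)M^{-1}\mathsf e_0\mathbf 1_{[0,1]}$, and define $\varrho$ on $[0,\infty)$ by
$$\Delta-\beta G*\Delta=w+\varrho.\tag{19}$$
Use the norm $\|\varrho\|_*^2=\int_0^\infty e^{-\lambda_0t}\|\varrho_t\|^2dt$. On $[0,T]$, estimates (13) and (14) give
$$\|\varrho_t\|\le C\int_0^t\big[(\delta+\alpha)e^{-c(t-s)}+\zeta_{t,s}\big]\|\Delta_s\|\,ds .$$
For $t>T$, $\varrho_t$ is bounded. The Young and Cauchy–Schwarz inequalities give
$$\|\varrho\|_*\le C(\delta+\alpha)\|\Delta\|_*+Ce^{-\lambda_0T/2}.\tag{20}$$

Take the Laplace transform of (19) at $\lambda_0$ and pair it with $\mathsf e_0$. The left side vanishes, so $\|w\|_*\le C\|\varrho\|_*$. On the line $\operatorname{Re}\lambda=\lambda_0/2$, the operator $I-\beta\hat G$ has a bounded inverse. Plancherel's theorem then gives
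$$\|\Delta\|_*\le C(\|w\|_*+\|\varrho\|_*)\le C\|\varrho\|_* .$$
For small $\delta+\alpha$, (20) now yields
$$M^{-1}\le C\|w\|_*\le Ce^{-\lambda_0T/2}=CM^{-2},$$
which is false for large $M$. ∎

### B.4 Completion of the Proof

Choose $\delta$ small enough for Lemmas 4 and 6, and take $\rho,T_*$ from Lemma 4. Then choose $\alpha$ small, and put $f_t=\beta\Phi(\mu_t)$.

Apply Lemma 5 with tolerance $\rho/(2\beta)$ on each unit interval up to time $M/\log M$. The lemma holds for all forces at once, so it applies to this random force. With probability $1-O(1/\log M)$, we get $\|f_t-\beta\mathcal N[f](t)\|\le\rho$ until $\|f_t\|$ first reaches $r_0$. By Lemma 4 it does not reach $r_0$ in this time range.

By Lemma 6, with probability $1-o(1)$ the norm $\|f_t\|$ reaches $\delta$ by time $4\lambda_0^{-1}\log M$. Lemma 4 and (12) then give $\mu_t(\psi)\ge hc_*/(2\beta)$ from time $4\lambda_0^{-1}\log M+T_*$ to time $M/\log M$. ∎

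## Appendix C: Proof of Theorem 3

It suffices to treat large $M$. For bounded $M$, (8) is trivial. So is (9), because a measure with boundedly many atoms cannot approximate a density.

**Proof of (8).** Let $\mathcal B=\{\mu:W_2(\mu,\pi)\le\alpha\}$. Decrease $\alpha$ so that the bias in Theorem 2 is impossible in $\mathcal B$. Write $[T_1,T_2]$ for the window of that theorem.

Let $\mathcal T$ be the set of times $t$ such that $\mu_t\in\mathcal B$ and $\mu_s\notin\mathcal B$ for all $s\in[t+T_1,t+T_2]$. The Markov property and Theorem 2 give
$$\mathbb P(t\in\mathcal T)\ge\tfrac12\,\mathbb P(\mu_t\in\mathcal B).$$
No two points of $\mathcal T$ differ by an amount in $[T_1,T_2]$. So $\mathcal T$ has measure at most $T_1$ in every interval of length $T_2$. By Fubini's theorem, the left side of (8) is at most $2T_1/T_2$.

**Proof of (9).** We show that accurate positions over a fixed window force $\mu$ into $\mathcal B$ at the end of the window. Write $|\cdot|_M$ for the root mean square over particles, and set
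$$I_t=\int_t^{t+\ell}\min\{1,W_2(\mu_s^x,p^*)\}\,ds .$$
Start unforced copies $\bar z_i$ at time $t$ from independent samples of $\pi$, driven by the same $B_i$. For fixed $\ell\ge1$, the law of large numbers shows that the following hold with probability $1-o(1)$, uniformly in $t$:

- $|B_s-B_t|_M$ is at most $C$ on $[t,t+1]$ and at most $C_\ell$ on $[t,t+\ell]$;
- $|\bar z_t|_M\le C$;
- the empirical measure of the $\bar z_{i,t+\ell}$ is within $\alpha/3$ of $\pi$.

Work on this event. Let $t_0$ be a small constant, and suppose that $I_t\le\vartheta<t_0$. There are times $s_1\in[t,t+t_0]$ and $s_2\in[t+2t_0,t+3t_0]$ at which $|x|_M\le C$. The velocities averaged over $[s_1,s_2]$ therefore have $|\cdot|_M$-norm at most $C/t_0$.

The drift of (2) has $|\cdot|_M$-norm at most $C(1+|z|_M)$. Hence $S=\sup_{[t,t+3t_0]}|z|_M$ satisfies
$$S\le C/t_0+Ct_0(1+S)+C .$$
For small $t_0$ this gives $S\le C$, independently of $\ell$.

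By Grönwall's inequality, $|z|_M\le C_\ell$ on the whole window. So $s\mapsto W_2(\mu^x_s,p^*)$ is $C_\ell$-Lipschitz there. For small $\vartheta$, the bound $I_t\le\vartheta$ then implies $W_2(\mu^x_s,p^*)\le C_\ell\sqrt\vartheta$ throughout the window. Consequently $\|\beta\Phi(\mu_s)\|\le C_\ell\sqrt\vartheta$, and contraction gives
$$|z_{t+\ell}-\bar z_{t+\ell}|_M\le Ce^{-c\ell}+C_\ell\sqrt\vartheta .$$
Choose $\ell$, and then $\vartheta$, so that the right side is at most $2\alpha/3$. We have shown that
$$\mathbb P(I_t\le\vartheta)\le\mathbb P(\mu_{t+\ell}\in\mathcal B)+o(1).$$
By (8), for large $M$ the long-run average of $\mathbb P(I_t\le\vartheta)$ is at most $1/2$. The long-run average of $\mathbb EI_t$ is thus at least $\vartheta/2$. This proves (9) with $c=\vartheta/(2\ell)$. ∎
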